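# The Memory Region of Streaming Distribution Matchers and Dematchers for Almost Every Memoryless Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution matcher (DM) based on arithmetic coding streams at both ends: the matcher and the dematcher work from left to right with a few registers. We determine how much working memory any such pair needs. We consider error-free block-to-block DMs with normalized divergence $\varepsilon\to0$ and output length at least $\varepsilon^{-2}$. The symbol index and read-only tables are free, and all other storage is counted. Let the matcher have $(\sigma+o(1))\log_2(1/\varepsilon)$ bits and the dematcher $(\tau+o(1))\log_2(1/\varepsilon)$ bits. For almost every memoryless target on $m\ge3$ letters, the achievable pairs are exactly those with
$$\sigma\ge\frac{2m-3}{2m-2},\qquad \tau\ge\frac{m-1}{2m},\qquad (m-2)\sigma+2\tau\ge m-\frac32 .$$
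In particular, the two memories cannot be minimized together. For Maxwell–Boltzmann targets with almost every parameter, the region is $\sigma\ge1/2$, $\tau\ge1/4$ for every alphabet size.

## I. Introduction

A distribution matcher (DM) converts uniform data bits into symbols that resemble the output of a memoryless source $P$, and a dematcher recovers the bits. The resemblance is measured by Kullback–Leibler divergence. DMs supply the shaped amplitudes in probabilistic amplitude shaping [1].

The constant-composition DM (CCDM) [2] handles long blocks because arithmetic coding (AC) lets both ends work sequentially. Pikus, Xu and Kramer [3], extending Ramabadran [4], gave a one-to-one finite-precision implementation and bounded its rate loss in terms of the register length. Other low-precision designs are Log-CCDM [5] and the approximate and band-trellis forms of enumerative shaping [6], [7]. Each of these analyses concerns one algorithm. With unrestricted memory, the least divergence at output length $n$ grows as $\frac12\log n$ [8]–[10].

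In this work, we find the memory that *every* sequential matcher and dematcher need for a given normalized divergence. We obtain the exact region of leading coefficients for almost every target, and for almost every Maxwell–Boltzmann target. Two features may be unexpected. The dematcher can work with half the memory of the smallest matcher. Also, for almost every non-binary target, minimizing the memory at one end forces extra memory at the other.

The closest converse we know is due to Draper and Saad [11]. They study exact samplers, which have no dematcher and no fixed input length. They obtain space lower bounds by attaching an information value to each state and applying Diophantine estimates to its fractional part. Our converse shares this idea. Our construction uses integer symbol weights [12], rounded mantissas [3], [6], a band of admissible paths [7], reading bits only when needed [13], and rate control by switching codes [14], [15]. The main new steps are an interval packing that almost eliminates the AC offset register, and a periodicity argument that couples the two memories.

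Sec. II defines the model and states the theorems. Secs. III and IV give the construction, and Sec. V gives the converse. Sec. VI discusses consequences.

Logarithms are to base 2. We write $A_j^i=(A_j,\dots,A_i)$ and $A^i=A_1^i$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the distance to the nearest integer vector. Positive constants $c,C$ and those in $O(\cdot)$ may depend on $P$ and on fixed parameters. Throughout, $\eta=2^{-L}$ for a large integer $L$.

## II. Streaming Distribution Matching

Let $P$ be positive and non-uniform on $\mathcal A=\{a_0,\dots,a_d\}$, where $m=d+1$. Put $\iota(a)=-\log P(a)$ and extend $\iota$ additively to words. Define
$$\alpha=\big(\iota(a_1)-\iota(a_0),\dots,\iota(a_d)-\iota(a_0)\big)\neq0 .$$
The map $P\mapsto\alpha$ is a diffeomorphism from the open simplex onto $\mathbb R^d$. Hence "almost every $P$" and "almost every $\alpha$" have the same meaning.

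**Definition 1 (Streaming pair).** An $(S,T)$ streaming pair with input length $k$ and output length $n$ consists of two deterministic machines with fixed initial states.

- The *matcher* has at most $S$ states for each index $i=0,\dots,n$. A state with $i<n$ either reads the next input bit and keeps the index, or writes a symbol and increments the index. On every infinite bit stream, the matcher reads exactly $k$ bits and writes $n$ symbols.
- The *dematcher* has at most $T$ states for each index. It reads one symbol, writes a possibly empty bit string, and moves to a state of the next index. On the matcher's output, it writes exactly the $k$ input bits.

The transition rules are arbitrary and may depend on the index. Any count of input bits must be stored in the state. The memories are $\log S$ and $\log T$ bits.

The matcher is one-to-one. For uniform input bits, its output $A^n$ therefore has divergence
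$$D=\mathbb D(P_{A^n}\|P^n)=\mathbb E\,\iota(A^n)-k. \tag{1}$$

**Definition 2 (Memory region).** The pair $(\sigma,\tau)$ is achievable if, for every $\kappa>0$, all small $\varepsilon$ and all $n\ge\varepsilon^{-2}$, there is a streaming pair with
$$D\le\varepsilon n,\qquad S\le\varepsilon^{-\sigma-\kappa},\qquad T\le\varepsilon^{-\tau-\kappa}.$$

**Theorem 1 (Generic targets).** Let $m\ge3$. For almost every $P$, the pair $(\sigma,\tau)$ is achievable if and only if
$$\sigma\ge\frac{2m-3}{2m-2},\qquad \tau\ge\frac{m-1}{2m},\qquad (m-2)\sigma+2\tau\ge m-\frac32 . \tag{2}$$

**Theorem 2 (Binary and Maxwell–Boltzmann targets).** Let $P(a)\propto2^{-\lambda u(a)}$, where $u$ is integer-valued and non-constant. Suppose $\lambda>0$ satisfies
$$\inf_{l\in\mathbb N}\ l^{1+\kappa}\|l\lambda\|>0\quad\text{for every }\kappa>0. \tag{3}$$
Then $(\sigma,\tau)$ is achievable if and only if $\sigma\ge\frac12$ and $\tau\ge\frac14$.

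Condition (3) holds for almost every $\lambda$ by the Borel–Cantelli lemma. It holds for every algebraic irrational by Roth's theorem [16]. We normalize $u(a_0)=0$, so that $\alpha=\lambda u$.

## III. Finite-Memory Implementation

The construction switches between two models close to $P$.

**Theorem 3 (Implementation of rational models).** Fix $P$ and $C_0$. Let $P_\pm$ be distributions with vectors $\alpha_\pm=(b_\pm/l_\pm)u_\pm$, where $u_\pm\in\mathbb Z^d$ and $b_\pm,l_\pm$ are positive integers. Suppose that $t\ge1$ and
$$|\alpha_\pm-\alpha|\le C_0\eta,\qquad \pm\big(\mathbb H(P_\pm)-\mathbb H(P)\big)\ge\eta,\qquad l_\pm\le T_0,\qquad \frac1{C_0}\le \frac{l_\pm}{b_\pm}\le t .$$
For small $\eta$ and every $n\ge\eta^{-2}$, there is a streaming pair with
$$D=O(L\eta^2n+L^3/\eta),\qquad S\le \frac t\eta\,2^{O(L^{2/3})},\qquad T\le T_0\,2^{O(L^{2/3})}. \tag{4}$$

The rest of this section proves the theorem. We write $P',\iota',b,l,u$ for the data of either model.

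### A. Packing the Intervals

In ordinary AC, the position of the current interval depends on the whole past. We place the intervals so that their positions have short descriptions.

Let $p=\max_aP'(a)$ and $r=\lceil L^{2/3}\rceil$. Let $z$ consist of $r$ copies of a most probable letter. Let $J=O(L^{1/3})$ be the least integer with $p^{rJ}\le\eta^{10}$.

For $0\le j<J$, *class $j$* consists of the words $z^jv$, where $v\in\mathcal A^{2r}$ does not begin with $z$. Let $\mathcal D$ be the union of the classes. Then $\mathcal D\cup\{z^J\}$ is a complete prefix-free set, its words have length $O(L)$, and $|\mathcal D|=2^{O(L^{2/3})}$.

Choose $g=O(L)$ with $2^{1-g}\le p^{rJ}/2$. Let $\langle y\rangle$ denote $y$ rounded down to $g$ significant bits. View the input stream as a point $U\in[0,1)$.

A *frame* produces one word. If it starts at index $i$, its data are an integer $x$, the number
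$$Y=i\,\iota'(a_0)+bx/l, \tag{5}$$
and an interval $\mathcal I\ni U$ of length $\langle2^{-Y}\rangle$ inside a dyadic interval $\mathcal B$. We maintain three properties.

1. The dematcher has written the binary address of $\mathcal B$, and $|\mathcal B|\le2^{-Y+O(L)}$.
2. The matcher has read the address of the maximal dyadic subinterval of $\mathcal I$ that contains $U$.
3. The endpoints of $\mathcal I$ lie on a dyadic grid of spacing at least $2^{-Y-O(L)}$.

Each $v\in\mathcal D$ receives an *item*, which is an interval of length $\langle2^{-Y}P'(v)\rangle$. We pack the items into $\mathcal I$ in stages $j=0,\dots,J-1$.

At stage $j$, split each free interval into its maximal dyadic subintervals, called *bins*. Take the class-$j$ items in a fixed order and place them consecutively from the left end of a bin. Move to the next bin when an item does not fit. The remainder of each bin is a separate free interval for the next stage.

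**Lemma 1 (Packing).** All items fit, and they cover a fraction $1-O(\eta^{10})$ of $\mathcal I$.

*Proof.* All endpoints lie on a dyadic grid of spacing at least $2^{-Y-O(L)}$. Thus a free interval gives $O(L)$ bins, and each stage has at most $(CL)^J$ bins.

Before stage $j$, the free length is at least $2^{-Y}(p^{rj}-2^{1-g})$. This exceeds the total length of class $j$ by at least $2^{-Y}p^{r(j+1)}/2$. An abandoned bin wastes less than the largest item, which has length at most $2^{-Y}p^{r(j+2)}$. Since $(CL)^Jp^r\le1/2$ for large $L$, the bins do not run out. The covering claim follows from $P'(z^J)\le\eta^{10}$ and the choice of $g$. ∎

The matcher reads until its dyadic interval lies inside one item or is disjoint from all items. In the first case, it writes that item's word $v$. The item becomes $\mathcal I$, its bin becomes $\mathcal B$, and $Y$ increases by $\iota'(v)$, which preserves the form (5). The dematcher writes the additional address bits of the new bin. In the second case, the frame *overflows*.

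Property 1 persists because the new bin lies in the old $\mathcal I$. Property 2 persists because every item lies in a stage-0 bin. Property 3 persists because the new endpoints are the left end of the bin plus sums of item lengths from one class.

Given $Y\bmod1$, the position of the new $\mathcal I$ relative to its bin is determined by $v$, the first word placed in that bin, and the integer $\lfloor Y\rfloor+\log|\mathcal B|$. This *descriptor* takes $O(L|\mathcal D|^2)$ values. Together with $Y\bmod1$, it determines the next packing relative to $\mathcal B$.

### B. Fixing the Input Length

Put $R=\mathbb H(P)<\log m$ and $W=L^3/\eta$. Choose integers $h,h'$ with $h'\ge Rh+1$ and $2^{h'+1}+1\le m^h$. A *packet* of $h$ symbols can then carry any string of at most $h'$ bits, or one of two start commands. The dematcher copies the strings to its output.

The matcher works in cycles. Between cycles, all $k_0$ bits read so far have been delivered, and $V=k_0-Ri$ satisfies $|V|\le W$. A cycle has four steps.

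1. **Start.** Use $P_+$ if $V<0$ and $P_-$ otherwise. A header consists of a start command and $x\bmod l$, and has a fixed length $O(L)$. Choose the least $x$ for which (5), evaluated at the end of the header, is at least $k_0$. Let $\mathcal B$ be the current dyadic input interval, and let $\mathcal I$ be its left part of length $\langle2^{-Y}\rangle$. Read until it is known whether $U\in\mathcal I$. If so, write the header. Otherwise, send the bits just read in packets and go to Step 4.
2. **Run.** Produce frames, now with $V=Y-Ri$. Stop on overflow, or when $V$ leaves $(-2W,W/2)$ for $P_+$, or $(-W/2,2W)$ for $P_-$.
3. **Close.** Write $z^J$, which returns the dematcher to packet mode. Send the $O(L)$ undelivered bits in packets.
4. **Correct.** Let $V$ again be the number of bits read minus $Ri$. Send empty packets while $V>W$, and packets of $h'$ new bits while $V<-W$.

If $\log l$ is not $O(L)$, the header instead gives the offset $k_0-\lfloor Ri\rfloor$, which determines $x$. The dematcher's $O(W)$ states for reading this offset are then fewer than $l$.

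For every input, $|V|\le2W+O(L)$ at all times. Put $n_0=n-\lceil CW\rceil$ with $C$ large. Once the index reaches $n_0$, the matcher starts no new frame, cycle or correction packet, and it closes any open run. It has then read within $3W$ of $Rn_0$ bits.

Set $k=\lceil Rn_0+3W\rceil$. The matcher sends the remaining bits in packets and pads with empty packets. The dematcher ignores an incomplete last packet. Thus every input has exactly $k$ bits read and recovered.

### C. Memory and Divergence

During a run, the dematcher stores the model, $x\bmod l$, a descriptor and a partial word. By (5), it knows $Y\bmod1$. Headers need $O(lL)$ states and packets need $O(1)$. This gives the bound on $T$.

The matcher stores $x$ itself, which has $O(tW)$ possible values at each index. It also stores a descriptor, a partial word and its dyadic interval. That interval is either $\mathcal B$ or a child of a dyadic interval with an endpoint of $\mathcal I$ or of an item in its interior. Hence it has $O(L|\mathcal D|)$ possible values. Outside runs, a bit count with $O(W)$ values replaces $x$. This gives the bound on $S$.

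Given the history before the cycle and the words written so far, $U$ is uniform on $\mathcal I$. By Lemma 1, each frame is within total variation $O(\eta^{10})$ of a word parsed from a memoryless $P'$ source. We can therefore couple the first $\eta^{-3}$ symbols of a run to that source, with failure probability $O(\eta^7)$.

For $P_+$, the increments $\iota'(A)-R$ have mean $\mu\in[\eta,C\eta]$. By Hoeffding's inequality, their first $N$ terms sum to within $L\sqrt N$ of $\mu N$ for all $N\le\eta^{-3}$, except with probability $O(\eta^7)$. Note that $\mu N-L\sqrt N\ge-L^2/(4\eta)$. Hence, with probability $1-O(\eta^7)$, a run that is not cut off at $n_0$ lasts at least $\eta^{-2}$ symbols and ends with $V=W/2+O(L)$. The case $P_-$ is symmetric.

Step 1 succeeds with probability at least $2^{-C_0-1}$. The expected number of cycles is thus $O(1+\eta^2n)$. Each cycle writes on average $O(L+\eta^7W)=O(L)$ symbols outside completed frames. The end of the block adds $O(W)$ such symbols.

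The total of $\iota'$ over the frames of a cycle is the increase of $Y$. By Property 2, this is at most the number of bits read in the cycle. By Wald's identity, the expected total of $\iota-\iota'$ over all frames is at most
$$n\max_\pm\mathbb D(P_\pm\|P)+O(nL\eta^{10})=O(n\eta^2).$$
Inserting these estimates in (1) proves (4). ∎

## IV. Choosing the Models

Entropy is a smooth function of $\alpha$. Its derivative in the direction $\alpha$ is $-(\ln2)\operatorname{Var}_P\iota<0$. So the entropy conditions of Theorem 3 hold when $\alpha_\pm$ is within $O(\eta)$ of $(1\mp C_1\eta)\alpha$, for a sufficiently large integer $C_1$.

Choose $L$ such that $L\eta^2$ is of order $\varepsilon$, with a small enough constant. Then (4) gives $D\le\varepsilon n$ for $n\ge\varepsilon^{-2}$. Thus models with $t=O(\eta^{-\beta})$ and $T_0=O(\eta^{-2\tau})$ achieve $\big(\frac{1+\beta}2,\tau\big)$.

**Lemma 2 (Approximation with a common factor).** Let $d\ge2$, and suppose that
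$$\frac{d-1}d<\beta<1,\qquad \beta\le2\tau,\qquad (d-1)\beta+4\tau>d .$$
In any bounded box, all $\alpha$ outside a set of measure $O(\eta^c)$ are within $\sqrt d\,\eta$ of some $(b/l)u$, where $u\in\mathbb Z^d$, $l\le2\eta^{-2\tau}$ and $1\le l/b\le2\eta^{-\beta}$.

*Proof.* See Appendix A. ∎

*Achievability in Theorem 1.* Apply Lemma 2 to $(1\mp C_1\eta)\alpha$. The exceptional measures are summable over $L$. By Borel–Cantelli, almost every $\alpha$ has suitable models for all large $L$, for every integer $C_1$ and all admissible rational $\beta,\tau$.

With $\beta=2\sigma-1$, every point of (2) dominates a point of the segment
$$\frac{d-1}d\le\beta\le\frac d{d+1},\qquad (d-1)\beta+4\tau=d .$$
On this segment $\beta\le2\tau$, so its points are limits of admissible pairs. The memory region is closed, which proves the claim. ∎

*Achievability in Theorem 2.* Fix $\frac14<\tau<\frac12$ and put $T_0=\eta^{-2\tau}$. Dirichlet's theorem gives a fraction with $l\le T_0$ and
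$$|(1\mp C_1\eta)\lambda-b/l|\le1/(lT_0).$$
If the right side exceeded $\eta$, we would have $l<\eta^{-(1-2\tau)}$ and $\|l\lambda\|=O(\eta^{2\tau})$. This contradicts (3) for small $\eta$. Hence the models $(b/l)u$ are suitable, with $t=O(1)$. ∎

## V. Bounding the Memory

Suppose an achievable pair lies outside the claimed region. Increase its coordinates slightly to rational values $\sigma,\tau$ that are still outside. For all large $L$, we then have a streaming pair with
$$D\le\eta^2n,\qquad n\ge\eta^{-4},$$
and with at most $S=\eta^{-2\sigma}$ and $T=\eta^{-2\tau}$ states. We derive a contradiction. All auxiliary exponents are rational, so only countably many null sets are discarded. Put $K=L^2$.

### A. Both Machines Track the Self-Information

Choose $I$ uniformly from $\{0,\dots,\lfloor n/2\rfloor\}$ and run both machines up to index $I$. Let $\Theta$ consist of $I$ and the output so far. From then on, feed the dematcher independent symbols of law $P$.

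In this section, indices are counted from $I$, and $A_1,A_2,\dots$ are these independent symbols. Let $q_i$ be the dematcher's state, and let $\hat k_i$ be the total number of bits it has written.

**Lemma 3 (Tracking).** There are real functions $\theta_i$ and sets $\mathcal X_i\subset\mathbb R$ with $|\mathcal X_i|\le S$, depending only on $I+i$, with the following property. Put $Y_i=\hat k_i+\theta_i(q_i)$. For any $0\le j<i\le2(K\eta)^{-2}$, each of the bounds
$$|Y_i-Y_j-\iota(A_{j+1}^i)|\le K\eta\sqrt{i-j}, \tag{6}$$
$$\operatorname{dist}(Y_i,\mathcal X_i)\le K\eta \tag{7}$$
fails with probability $O(L^{-3/2})$.

*Proof.* See Appendix B. ∎

Thus $Y_i$ is essentially confined to $S$ values, and to $T$ values modulo 1. We compare this with the spread of a random walk, using Fourier bounds on concentration in the manner of [17].

Let $\frac12(K\eta)^{-2}\le N\le2(K\eta)^{-2}$. By the Berry–Esseen theorem,
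$$\Pr\{\iota(A^N)\in[y,y+\rho]\}=O(\rho K\eta)\qquad\text{for all }y\text{ and all }\rho\ge1. \tag{8}$$
Together with (6) for $j=0$ and (7), this gives $SK\eta\ge c$. Hence
$$\sigma\ge1/2\quad\text{for every non-uniform }P. \tag{9}$$

Let $\varphi(\xi)=\mathbb E\,e^{2\pi\mathrm i\xi\iota(A_1)}$. Expanding $|\varphi|^2$ shows that $|\varphi(\xi)|\le e^{-c\|\xi\alpha\|^2}$.

Call $\xi>0$ *$w$-resonant* if $\xi\alpha$ is within $w$ of a nonzero integer vector. For $w\le1/2$ and $\alpha$ in a bounded box,
$$\operatorname{vol}\{\alpha:\ \text{a given }\xi\text{ is }w\text{-resonant}\}=O(w^d), \tag{10}$$
$$\operatorname{vol}\{\alpha:\ \text{some }\xi\le t\text{ is }w\text{-resonant}\}=O(tw^{d-1}). \tag{11}$$
The first set is covered by $O(\xi^d)$ balls of radius $w/\xi$. The second is covered by tubes of radius $O(w/|u|)$ around the lines $\mathbb Ru$, for integer vectors with $0<|u|\le Ct$.

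### B. The Dematcher

Put $Q=K^2T$.

**Lemma 4 (Spreading on a circle).** Let $b,M$ be positive integers with $b\le2K\sqrt M$. Suppose that no $l/b$ with $1\le l\le Q$ is $(K/\sqrt M)$-resonant. Given any $T$ points modulo $b$, the sum $\iota(A^M)$ is within $b/Q$ of one of them with probability $O(1/K)$.

*Proof.* Majorize each arc by a Fejér kernel. The probability is then at most
$$\frac{CT}Q\sum_{|l|\le Q}|\varphi(l/b)|^M .$$
The terms for which $0$ is the integer vector nearest to $l\alpha/b$ sum to $O(1+b/\sqrt M)=O(K)$. Every other term is at most $e^{-cK^2}$. ∎

Suppose $\tau<1/2$, and take $b=1$ and $M=\lfloor(K\eta Q)^{-2}\rfloor$. Given $\Theta$, the variable $Y_M\bmod1$ takes at most $T$ values. By (6) and Lemma 4, some integer $l\le Q$ must be $(2K^4\eta T)$-resonant.

By (10), this restricts $\alpha$ to a set of measure $L^{O(1)}T^{d+1}\eta^d$. Borel–Cantelli gives $2\tau\ge d/(d+1)$ for almost every $\alpha$. This is the second inequality in (2).

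If $\alpha=\lambda u$, the resonance and (3) give $\eta T\ge T^{-1}\eta^{o(1)}$, so $\tau\ge1/4$. With (9), this completes the proof of Theorem 2. From now on, $d\ge2$.

### C. The Matcher

**Lemma 5 (Spreading on the line).** Let $0<\beta<1$, $t=\eta^{-\beta}$ and $w=K^2\eta t$. Let $\frac12(K\eta)^{-2}\le N_1\le(K\eta)^{-2}$. Suppose an event $\mathcal E$, determined by $(\Theta,A^{N_1})$, has probability $1-o(1)$ and satisfies
$$\big|\mathbb E[\mathbf 1_{\mathcal E}\,e^{2\pi\mathrm i\xi Y_{N_1}}\mid\Theta]\big|\le e^{-K} \tag{12}$$
for every $w$-resonant $\xi\le t$. Then $2\sigma\ge1+\beta$.

*Proof.* Assume $2\sigma<1+\beta$. Put $M=\lfloor(K\eta t)^{-2}\rfloor$, $N=N_1+M$, and $\rho=|\alpha|/w\ge1$. Define
$$Y^*=Y_{N_1}+\iota(A_{N_1+1}^N).$$
By Lemma 3, with probability $1-o(1)$, both $Y_N$ and $Y^*$ are within $2/t$ of the same point of $\mathcal X_N$.

Partition the line into cells of length $\rho$. Call a cell *heavy* if it contains more than $t\rho/K$ points of $\mathcal X_N$. There are at most $KS/(t\rho)$ heavy cells. By (6) and (8), the probability that $Y_N$ is within distance 1 of a heavy cell is $o(1)+O(K^2S\eta/t)=o(1)$.

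Let $\mathcal X'$ be the set of points in the other cells. Given $\Theta$, let $\mu$ be the law of $Y^*$ restricted to $\mathcal E$. Then
$$|\hat\mu(\xi)|\le e^{-K}\qquad\text{for }1/\rho\le|\xi|\le t .$$
For resonant frequencies this follows from (12). For the others, $\|\xi\alpha\|\ge w$, so $|\varphi(\xi)|^M\le e^{-cK^2}$.

Choose a Schwartz function $f\ge\mathbf 1_{[-2,2]}$ with $\hat f$ supported in $[-1,1]$. Choose a Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]$. Put
$$F(y)=\sum_{x\in\mathcal X'}f(t(y-x)),\qquad \psi_\rho(y)=\rho^{-1}\psi(y/\rho).$$
The transform of $F-F*\psi_\rho$ is $O(S/t)$ and is supported on $1/\rho\le|\xi|\le t$. Hence the $\mu$-integral of this function is $O(Se^{-K})=o(1)$.

Each $x\in\mathcal X'$ contributes at most $C(t\rho)^{-1}(1+|y-x|/\rho)^{-2}$ to $|F*\psi_\rho(y)|$. Each cell contains at most $t\rho/K$ such points, so $|F*\psi_\rho|=O(1/K)$.

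Thus $\int F\,d\mu=o(1)$. So $Y^*$ is within $2/t$ of $\mathcal X'$ with probability $o(1)$, which is a contradiction. ∎

If $\beta<(d-1)/d$, then $tw^{d-1}$ is summable over $L$. By (11), almost every $\alpha$ has no $w$-resonant $\xi\le t$ for large $L$. Lemma 5 then gives the first inequality in (2).

### D. Coupling the Two Memories

It remains to exclude pairs that satisfy the first two inequalities of (2) and violate the third. For such a pair, choose $\beta>2\sigma-1$ with $(d-1)\beta+4\tau<d$. The first two inequalities imply
$$\frac12\le\frac{d-1}d<\beta<2\tau<\frac{2d-1}{2d}. \tag{13}$$
Take $t,w$ as in Lemma 5, and put $B=T/t$. Then $1\le B\le\eta^{-1/4}$.

Resonant frequencies may now exist. We show that the dematcher can preserve one only if its output length is essentially determined modulo some integer $b$. A small $b$ is excluded by arithmetic, and a large $b$ needs too many states.

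Let $N_0$ be a power of two within a factor 2 of $\eta^{-1+\kappa}$, for a small $\kappa>0$. For almost every $\alpha$ and all large $L$, the following hold.

- **(a)** No $l/b\le2t$ with $b<B$ is $2w$-resonant.
- **(b)** No $l/b$ with $l\le Q$ and $b\ge B$ is $(2K^2\eta Q/b)$-resonant.
- **(c)** No $l/b$ with $l\le Q$ is $(2K/\sqrt{N_0})$-resonant.

Indeed, summing (10) shows that (a) and (b) fail on a set of measure $L^{O(1)}T^2t^{d-1}\eta^d$. For (c), use (10) when $b\le N_0^{1/4}$ and (11) otherwise. This gives measure $L^{O(1)}TN_0^{-(2d-1)/4}$. Both measures are $O(\eta^c)$, by the choice of $\beta$ and by (13), so Borel–Cantelli applies.

Let $N_1=GN_0$ be the largest multiple of $N_0$ not exceeding $(K\eta)^{-2}$. Divide these symbols into $G$ windows of length $N_0$.

Given $I$, call a window's starting state *good* if, with conditional probability at least $0.9$, (6) holds for every suffix of the window whose length is a power of two. There are $O(L)$ such lengths. By Lemma 3 and Markov's inequality, each window starts in a good state with probability $1-O(L^{-1/2})$. Let $\mathcal E$ be the event that at least half of the windows do so. Then $\Pr(\mathcal E)=1-o(1)$.

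Put $\Gamma=K\sqrt{N_0}$ and $\gamma=1/(3\Gamma)$. Since $\beta>1/2$, we have $\gamma|\alpha|\le w$ when $\kappa$ is small.

**Lemma 6 (Decay of a resonant frequency).** Fix $I$ and a window with a good starting state. Let $q'$ be its final state, and let $E$ be the number of bits written during the window. For every $w$-resonant $\xi\le t$, the variable $\chi=\mathbb E[e^{2\pi\mathrm i\xi E}\mid q']$ satisfies
$$\mathbb E|\chi|^2\le1-\gamma^2/2 .$$

*Proof.* Consider the set
$$\mathcal V=\{v\in\mathbb Z:\ |v|\le\Gamma,\ \|\xi v\|\le\gamma\}.$$
Let $l_v$ be the integer nearest to $\xi v$. For $v,v'\in\mathcal V$,
$$|l_vv'-l_{v'}v|\le2\gamma\Gamma<1 .$$
Hence all nonzero $v\in\mathcal V$ give the same reduced fraction $l_v/v=l/b$. This fraction is within $\gamma$ of $\xi$, so it is $2w$-resonant, and (a) gives $b\ge B$. If $\mathcal V=\{0\}$, put $b=\lfloor\Gamma\rfloor$. In both cases,
$$\mathcal V\subset b\mathbb Z,\qquad B\le b\le\Gamma .$$

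Suppose the lemma fails. Let $E'$ be a conditionally independent copy of $E$ given $q'$. Then
$$1-\mathbb E|\chi|^2=\mathbb E[1-\cos2\pi\xi(E-E')]\ge8\gamma^2\Pr\{\|\xi(E-E')\|>\gamma\},$$
so the last probability is below $1/16$.

The two copies have the same final state. Thus $E-E'$ is the difference of their increments of $Y$. By goodness and Chebyshev's inequality, $|E-E'|\le\Gamma$ with probability at least $0.8-o(1)$. Therefore $E\equiv E'\pmod b$ with probability at least $0.7$.

Choose the most likely residue of $E$ for each $q'$. With probability at least $0.7$, the window's increment of $Y$ then lies in a fixed set of at most $T$ points modulo $b$.

Let $M$ be the largest power of two not exceeding $\min\{N_0,(b/(K\eta Q))^2\}$. By (b) and (c), Lemma 4 applies to $b$ and $M$. Moreover, $K\eta\sqrt M\le b/Q$. Condition on all but the last $M$ symbols of the window and use goodness. The increment then lies in that fixed set with probability at most $0.1+O(1/K)$, which is a contradiction. ∎

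Given $\Theta$ and the states at the window boundaries, the output lengths of the windows are independent. Let $\chi_1,\dots,\chi_G$ be their conditional characteristic functions at a resonant $\xi$. The event $\mathcal E$ and the term $\theta_{N_1}(q_{N_1})$ are determined by this conditioning. Hence the left side of (12) is at most
$$\Big(\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{j=1}^G|\chi_j|^2\,\Big|\,\Theta\Big]\Big)^{1/2}\le(1-\gamma^2/2)^{G/4}.$$
For the inequality, divide each factor that has a good starting state by $1-\gamma^2/2$. By Lemma 6, the partial products then form a supermartingale.

Since $\gamma^2G\ge c\eta^{-2\kappa}K^{-4}$, condition (12) holds. Lemma 5 gives $2\sigma\ge1+\beta$, contrary to the choice of $\beta$. This completes the proof of Theorem 1. ∎

## VI. Results

### A. The Trade-off

The region (2) has the corners
$$\Big(\frac{2m-3}{2m-2},\ \frac{2m-3}{4m-4}\Big)\qquad\text{and}\qquad\Big(\frac{2m-1}{2m},\ \frac{m-1}{2m}\Big).$$
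For $m=3$, these are $(3/4,\,3/8)$ and $(5/6,\,1/3)$.

The construction explains the trade-off. The matcher tracks the self-information over a range of about $\varepsilon^{-1/2}$ on a grid of spacing $b/l$. The dematcher tracks it only modulo 1, where the grid has $l$ points. The coarsest usable grid is not the one with the smallest denominator.

The converse used only one length $n\ge\varepsilon^{-2}$. Shorter blocks cannot do better, since concatenating them preserves $S$, $T$ and $D/n$.

### B. Bounds for Every Target

**Corollary 1 (No arithmetic assumption).** For every positive non-uniform $P$, the pair $(1,\frac12)$ is achievable and $\sigma\ge\frac12$ is necessary. If $P(a)\propto2^{-\lambda u(a)}$ with integer-valued $u$ and $\lambda>0$, then $(\frac12,\frac12)$ is achievable.

*Proof.* The lower bound is (9). In Theorem 3, take $l=1/\eta$. For general $P$, take $b=1$ and round $l(1\mp C_1\eta)\alpha$ to an integer vector. For $\alpha=\lambda u$, round $l(1\mp C_1\eta)\lambda$ to an integer $b$. ∎

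For comparison, the CCDM of [3] keeps $m-1$ counters and an interval width, each of about $\log n$ bits or more. It needs $n\ge1/\varepsilon$ for small $\varepsilon$ [9]. For the 16-letter target in [3], this is at least about $16\log(1/\varepsilon)$ register bits at each end. Corollary 1 reduces the coefficient to $1/2$ at both ends, which is optimal for the matcher. The CCDM needs no tables, however, whereas our count excludes them.

## VII. Conclusions

We determined the leading-order working memories of error-free streaming matchers and dematchers for almost every memoryless target, and for binary and Maxwell–Boltzmann targets that satisfy (3). The result is asymptotic, and the overhead of $O(\log^{2/3}(1/\varepsilon))$ bits may dominate at practical divergences. We did not determine the region for the exceptional targets, or when table storage is counted.

## Appendix A: Proof of Lemma 2

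We use the second-moment method of metric number theory [18]. Put $t=\eta^{-\beta}$, $T=\eta^{-2\tau}$, $B=T/t\ge1$ and $w=\eta t/2$. Let $\Xi$ be the list of fractions $\xi=l/b$ with $T\le l\le2T$ and $B\le b\le2B$, counted with multiplicity. Its size is of order $TB$, and $t/2\le\xi\le2t$.

Take a smooth probability density $f$ supported in $[-1,1]$, and define
$$F(x)=\sum_{v\in\mathbb Z}\frac1w f\Big(\frac{x-v}w\Big),\qquad X(\alpha)=\sum_{\xi\in\Xi}\prod_{j=1}^dF(\xi\alpha_j).$$
If $X(\alpha)>0$, the required approximation exists.

Draw the $\alpha_j$ independently from a positive density whose Fourier transform is supported in $[-1,1]$. An average of two shifted Fejér kernels is such a density. The Fourier coefficients of $F$ are $\hat f(wh)$. Since $\xi>1$, we have $\mathbb EX=|\Xi|$.

Fix a small $\kappa>0$ and put $H=\eta^{-\kappa}/w$. The coefficients with $|h|>H$ have a total smaller than any power of $\eta$. Hence
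$$\mathbb E[F(\xi\alpha_1)F(\xi'\alpha_1)]\le1+2\nu(\xi,\xi')+\eta ,$$
where $\nu$ counts the integer pairs $1\le h,h'\le H$ with $|h\xi-h'\xi'|\le1$.

Two such pairs have determinant at most $2H/\xi$ in absolute value. This is less than 1, because $\beta>1/2$. So the pairs are the first $\nu$ multiples of one primitive pair. If $\nu\ge j$, this primitive pair satisfies
$$h\le H/j,\qquad |hlb'-h'l'b|\le4B^2/j .$$

There are $O(TBH/j)$ choices of $(h,l,b')$. Each leaves $O(1+B^2/j)$ values for the product $h'l'b$. By the divisor bound, each value has $O(\eta^{-\kappa})$ factorizations. Therefore
$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le C\eta+\frac{C\eta^{-\kappa}}{TB}\sum_{j\le H}j^{d-2}H\Big(1+\frac{B^2}j\Big)\le C\eta+CL\eta^{-\kappa}\Big(\frac{H^d}{TB}+\frac{H^{d-1}}t\Big).$$

Up to factors $\eta^{-O(\kappa)}$, the last two ratios are $\eta^{(d-1)\beta+4\tau-d}$ and $\eta^{d\beta-(d-1)}$. Both exponents are positive. For small $\kappa$, Chebyshev's inequality gives $\Pr\{X=0\}=O(\eta^c)$. The density is bounded below on every bounded box, which proves the lemma. ∎

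## Appendix B: Proof of Lemma 3

We first use the true matcher output and absolute indices. Let $p_i$ be the matcher's state on reaching index $i$, and let $k_i$ be the number of bits it has read. Put $Z_i=-\log P_{A^i}(A^i)$.

The first $k_i$ input bits determine $A^i$, which in turn determines the first $\hat k_i$ input bits. Hence
$$\hat k_i\le Z_i\le k_i. \tag{14}$$

**Likelihood ratios.** Put $\Delta_{j,i}=\iota(A_{j+1}^i)-(Z_i-Z_j)$. Its mean is the conditional divergence of $A_{j+1}^i$ from $P^{i-j}$, given $A^j$. The one-step means are nonnegative and sum to $D$.

From now on, the indices are $I$ plus fixed offsets, and we also average over $I$. Then $\mathbb E\Delta_{j,i}\le2\eta^2(i-j)$.

We also have $\mathbb E2^{-\Delta}\le1$, and $2^{-\Delta}-1+\Delta\ln2\ge c(\Delta^-)^2$. Thus $\mathbb E(\Delta^-)^2\le C\,\mathbb E\Delta$; compare [19]. It follows that
$$\mathbb E|\Delta_{j,i}|=O(\eta\sqrt{i-j})\qquad\text{for }i-j\le\eta^{-2}. \tag{15}$$
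By Pinsker's inequality, the same bound holds for the mean total variation between the conditional law of $A_{j+1}^i$ and $P^{i-j}$.

**Delivery of bits.** Continue the input with zeros from index $i$. Since every run reads $k$ bits, $p_i$ determines $k_i$. The same continuation shows that $(p_i,q_i)$ determines the string of bits that have been read but not yet written. A given pair of states therefore fixes $k_i-\hat k_i$ specified input bits.

Put $\ell=\lceil\log(ST/\eta)\rceil=O(L)$. A union bound over the pairs of states gives $\Pr\{k_i-\hat k_i>\ell\}\le\eta$.

Let $r=\lceil(2\ell+1)/\min_a\iota(a)\rceil$ and $v=A_{i+1}^{i+r}$. Let $\mathcal G$ be the event that $|\Delta_{i,i+r}|\le1$ and that at most $\ell$ bits are undelivered at both $i$ and $i+r$. By (15), $\Pr(\mathcal G^c)=O(\eta\sqrt L)$. On $\mathcal G$, (14) gives
$$\hat k_{i+r}\ge Z_{i+r}-\ell\ge Z_i+\ell\ge\hat k_i+\ell\ge k_i. \tag{16}$$

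**The matcher's state.** On $\mathcal G$, the word $A^{i+r}$ determines the first $k_i$ input bits. Its probability is therefore $2^{-k_i}\Pr(v\mid p_i)$, and
$$Z_i=k_i-\log\Pr(v\mid p_i)-\iota(v)+\Delta_{i,i+r}.$$
The first three terms on the right depend only on $(p_i,v)$. Given the index and $p_i$, the word $v$ is independent of $Z_i$. Fixing the best word for each state gives a function $x_i$ with
$$\Pr\{|Z_i-x_i(p_i)|>K\eta/4\}=O(\sqrt L/K). \tag{17}$$
Let $\mathcal X_i$ be the range of $x_i$.

**The dematcher's state.** Start the dematcher in state $q$ at index $i$, and feed it $r$ independent symbols of law $P$. Let $\pi_q$ be the law of the first $\ell$ bits it writes, with a dummy value if it writes fewer. Define $\theta_i(q)$ as $\ell$ plus a median of $\log\pi_q(\omega)$ for $\omega\sim\pi_q$.

Now condition on the index and on $A^i$. Let $\pi$ be the law of the input bits $\hat k_i+1,\dots,\hat k_i+\ell$. Let $\zeta$ be the conditional probability of $\mathcal G^c$ plus the total variation between the conditional law of $v$ and $P^r$. Then $\mathbb E\zeta=O(\eta\sqrt L)$. By (16), the laws $\pi$ and $\pi_{q_i}$ are within total variation $\zeta$.

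Whenever $k_i\le\hat k_i+\ell$, the first $\hat k_i+\ell$ input bits determine $A^i$. Hence $\pi$ equals the constant $y=2^{Z_i-\hat k_i-\ell}$ on a set of $\pi$-mass at least $1-\zeta$.

The part of this set where $|\pi_{q_i}-y|>20\zeta y$ has $\pi$-mass at most $1/10$. If $\zeta\le1/40$, the remaining part has $\pi_{q_i}$-mass greater than $1/2$. The median then satisfies $\theta_i(q_i)=Z_i-\hat k_i+O(\zeta)$. By Markov's inequality,
$$\Pr\{|Z_i-Y_i|>K\eta/4\}=O(\sqrt L/K). \tag{18}$$

**Independent symbols.** Equations (15), (17) and (18) prove (6) and (7) for the true output, with failure probability $O(\sqrt L/K)=O(L^{-3/2})$. Both events depend only on $I$ and the symbols. Replacing the $\lfloor2(K\eta)^{-2}\rfloor$ symbols after $I$ by independent ones changes their probabilities by $O(1/K)$, by Pinsker's inequality. ∎
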